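# Means of Short Time Series under Dynamic Time Warping: Non-Existence, Hardness, and Optimal Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every finite sample of time series has a mean under the dynamic time warping (dtw) distance. We show that a distribution need not have one, even if its time series are bounded and have length three. Exact sample means of such data can have constant excess risk at every large sample size. Computing a sample mean is NP-hard already for time series of length nine. All three defects persist under the time-warp-invariant (twi) distance. We then show how to overcome them. For time series of average length $n$, centroids of length $O(n/\varepsilon)$ come within a factor $1+\varepsilon$ of the best centroids of any length, and this order is sharp. For bounded data, k-means on $N$ observations with centroids of length $\sqrt N$ has excess risk $O(\log^2N/\sqrt N)$ against centroids of arbitrary length. This rate is optimal up to the logarithmic factor.

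## 1 Introduction

Averaging is the basic step of centroid-based time series mining. Under the dtw-distance, a mean is a time series that minimizes the average squared distance to the data [12, 15]. Its length is part of the optimization problem.

Jain [9] observed that a mean can sometimes be stretched without limit and at no cost by repeating one of its elements. This inflates the separation of k-means clusters. He proposed the twi-distance, which removes repetitions, and asked how far his findings extend beyond nearest-neighbor classification. Earlier, Jain and Schultz [10] proved that sample means exist. As the next step towards a statistical theory, they asked when a sample mean consistently estimates a population mean.

One might expect that short time series have short means once repetitions are removed. This is false. Take the ramp $(2,1,0)$ and multiply it by an amplitude drawn uniformly from $(0,1)$. Every candidate for the mean of this distribution can be improved. The example raises three questions:

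1. When does a population mean exist, and can exact sample means be trusted?
2. How long must centroids be, and how many observations are needed to learn them?
3. Is a mean of short time series easy to compute?

To answer the first question, we show that population means can fail to exist from length three on, and that exact sample means admit no distribution-free guarantee. For bounded data, existence and consistency can fail only if some value occurs in almost every time series. An example of such a value is the idle level of a household appliance, the type of data that motivated the twi-distance.

To answer the second question, we show that length $O(n/\varepsilon)$ suffices for relative error $\varepsilon$, whatever the sample size. We then prove that k-means with a suitable length restriction approaches the unrestricted optimum at essentially the Euclidean rate. This holds even when the optimum is not attained.

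The answer to the third question is negative: the mean problem is NP-complete for length nine. Unless P = NP, it is therefore neither fixed-parameter tractable in the input length nor polynomial for every fixed length. It does have an approximation scheme for every fixed length.

> **Box 1: Earlier Work on DTW-Means.** A sample of $N$ time series of length at most $n$ has a mean of length at most $nN$ [10]. A mean can be computed in time exponential in $N$ [2]. The problem is NP-hard and W[1]-hard with respect to $N$ [3, 5]. These reductions use time series whose length grows with the instance, and they leave constant length open. Approximation algorithms [4], coresets [7], and generalization bounds [11] compare against centroids of a prescribed length. Overfitting is a stated motive for this restriction [4]. We know of no earlier bound on the loss it causes that is independent of the sample size. In Euclidean spaces, k-means is strongly consistent [13] and has minimax rate $N^{-1/2}$ [1].

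Section 2 states the results. Section 3 discusses their effect on clustering and their limitations, and Section 4 concludes. The appendix contains the proofs.

## 2 Means in DTW- and TWI-Spaces

This section first defines the two distances and their means. It then treats the three questions in order.

### 2.1 The DTW- and TWI-Distance

We write $[n]=\{1,\dots,n\}$. A *time series* is a non-empty finite sequence $x$ of reals. It has length $|x|$ and Euclidean norm $\|x\|$. By $\mathcal B_n$ we denote the set of time series of length at most $n$ with elements in $[-1,1]$.

A *warping path* between $x$ and $z$ is a sequence of index pairs from $(1,1)$ to $(|x|,|z|)$ with steps in $\{(1,0),(0,1),(1,1)\}$. Its *cost* is the sum of $(x_i-z_l)^2$ over its pairs $(i,l)$. The *dtw-distance* $\delta(x,z)$ is the square root of the minimum cost.

A time series is *irreducible* if consecutive elements differ. The *condensed form* $z^*$ replaces every constant segment of $z$ by one element. The *twi-distance* of $x$ and $z$ is $\delta(x^*,z^*)$. By [9, Prop. 4], we have $\delta(x,z^*)\le\delta(x,z)$ for all $x$ and $z$.

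### 2.2 Means

Let $X$ be a random time series. We always assume that $\mathbb E|X|$ and $\mathbb E\|X\|^2$ are finite. The *Fréchet function* and its infima are
$$F(z)=\mathbb E\,\delta(X,z)^2,\qquad F^*=\inf_z F(z),\qquad F_L^*=\inf_{|z|\le L}F(z).$$
A *mean* attains $F^*$. An *$L$-mean* has length at most $L$ and attains $F^*_L$. An $L$-mean always exists, because $F$ is continuous and coercive on each $\mathbb R^l$. A *sample mean* is a mean of the empirical distribution of a sample.

If $X$ is irreducible, its Fréchet function under the twi-distance is $F(z^*)\le F(z)$. Hence both functions have the same infima, and $z$ is a twi-mean exactly when $z^*$ is a dtw-mean. Consequently, **all results below hold for both distances**. The negative results use irreducible data only, and the positive results can be applied to $X^*$.

### 2.3 Existence and Consistency

The first result shows that the theory of exact means breaks down at length three.

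**Theorem 1.**

1. *If $|X|\le2$ almost surely, then $X$ has a mean. If $U$ is uniform on $(0,1)$, then $X=(2U,U,0)$ has no mean.*
2. *For every $N\ge8$ there is a distribution on irreducible time series in $\mathcal B_3$ with the following property. With probability at least $1/8$, every mean $z$ of $N$ independent observations satisfies*
$$|z^*|\ge N\qquad\text{and}\qquad F(z)\ge F(z^*)\ge F^*+1/2.$$

We call a real number a *shared value* of $X$ if it is an element of $X$ with probability one. The next result shows that shared values are the only obstacle for a fixed bounded distribution.

**Proposition 2.** *Suppose that $X\in\mathcal B_n$ has no shared value. Then $X$ has a mean. Almost surely, every sequence of means of the first $N=1,2,\dots$ independent observations lies in some $\mathcal B_L$, and all its limit points are means of $X$.*

Here we regard $\mathcal B_L$ as a compact disjoint union of cubes.

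### 2.4 Short Means

Although no finite length may be optimal, the gain from additional length is limited.

**Theorem 3.**

1. *Let $\mathbb E|X|\le n$. Then $F_L^*\le(1+6n/L)\,F^*$ for every $L\ge6n$.*
2. *Let $N\ge2$, $n\ge4N$, and $\varepsilon=1/(2N)$. There is a sample of $N$ irreducible time series of length $n$ for which $F(z)\le(1+\varepsilon)F^*$ implies $|z|\ge n/(8\varepsilon)$.*

Part 1 does not require bounded values. It turns every approximation guarantee against means of length $\lceil 6n/\varepsilon\rceil$ into a guarantee against means of any length, at the price of a factor $1+\varepsilon$. Applied to each cluster, it does the same for k-means.

### 2.5 Estimating Means and k-Means

A *codebook* is a non-empty set $Z$ of at most $k$ time series, called centroids. Its risk is
$$J(Z)=\mathbb E\min_{z\in Z}\delta(X,z)^2 .$$
Let $J^*$ be the infimum over all codebooks, with no restriction on length. For $k=1$ we recover $F^*$.

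Given $N\ge2$ independent observations, set $L=\lceil\sqrt N\rceil$. Let $\hat Z$ minimize the empirical risk over all codebooks in $\mathcal B_L$. Among the minimizers we take one with the fewest centroids.

**Theorem 4.**

1. *There is a constant $C=C(n,k)$ such that for every distribution on $\mathcal B_n$, with probability at least $1-N^{-2}$,*
$$J(\hat Z)\le J^*+C\,\frac{\log^2N}{\sqrt N}.$$
*In particular, $J(\hat Z)\to J^*$ almost surely.*
2. *Let $k=1$. For every estimator and every $N$ there is a distribution on irreducible time series in $\mathcal B_2$ for which the excess risk is at least $1/(4\sqrt N)$ with probability at least $1/4$.*

By Theorem 1, part 1 becomes false if we drop the length restriction. The rate does not follow from counting parameters, because both the number of parameters and the range of the loss grow like $\sqrt N$. We show instead that the loss of an optimal codebook has a second moment bounded independently of $L$. We also show that the metric entropy of the relevant distance functions depends only logarithmically on $L$.

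### 2.6 Computational Issues

The problem DTW-Mean asks whether $F^*\le\tau$ for a given sample of rational time series and a given rational $\tau$.

**Theorem 5.** *DTW-Mean is NP-complete for irreducible time series of length at most nine.*

The reduction uses the effect behind Theorem 1. Time series of rapidly decreasing amplitude line up one after another in the mean. In this way we build a long mean with one block for each vertex of a graph. Each edge becomes a time series of much smaller amplitude that fits equally well into the blocks of its two endpoints. Edges gain by choosing the same block, and maximizing this gain is NP-hard.

Combining Theorem 3 with a grid search in the manner of [4] gives the complementary positive result.

**Corollary 6.** *Given a sample of rational time series of length at most $n$ and $0<\varepsilon\le1$, a time series $z$ with $F(z)\le(1+\varepsilon)F^*$ can be computed in time $(2n/\varepsilon)^{O(n/\varepsilon)}$ times a fixed polynomial in the input size.*

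## 3 Peculiarities that Survive Condensation

### 3.1 The Effect of Long Means on k-Means

The separation of two clusters is the squared distance between their means. In [9], it is inflated by choosing a reducible mean, a choice that has no effect under the twi-distance. The next example shows that the data can force the same inflation.

**Example 7.** Let one cluster consist of the time series $(9N)^{-j}(2,1,0)$ for $j\in[N]$. Let the other consist of the single time series $(1)$. All squared twi-distances between data points are at most $3$. By Lemma 10 below, every condensed mean of the first cluster has at least $N$ elements, all in $[0,1/9]$. Hence the twi-separation exceeds $3N/4$ for every choice of means. ∎

### 3.2 Limitations

The distribution in part 2 of Theorem 1 depends on $N$. That result excludes uniform guarantees, but does not assert inconsistency for a fixed distribution. The estimator in Theorem 4 is defined by exact minimization, and we do not claim that it is efficiently computable. The reduction for Theorem 5 uses numbers with polynomially many bits, so it does not show strong NP-hardness.

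## 4 Conclusion

Short time series can have arbitrarily long irreducible means. As a result, population means may not exist, exact sample means may overfit, and exact averaging is NP-hard at constant length. Warping-invariance removes none of these effects. Restricting centroids to length $L$ costs a relative error of $O(n/L)$ and yields a nearly minimax-optimal form of k-means. Open problems are the complexity of DTW-Mean for lengths three to eight, and the optimal dependence on $n$ and $k$ in Theorem 4.

## Appendix A: Theory of Means in DTW-Spaces

Section A.1 collects common tools. Sections A.2–A.6 prove the results in the order in which they were stated.

### A.1 Columns and Alignments

Fix a warping path between $x$ and $z$. It has at most $|x|+|z|-1$ pairs. We call the positions of $z$ *columns*. Let $S_l$ be the interval of indices of $x$ matched to column $l$. For an interval $I$ of columns, let $S_I=\bigcup_{l\in I}S_l$. We say that $x$ is *quiet* on $I$ if $|S_I|=1$.

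For a random $X$ we use the first optimal path in a fixed enumeration. If $\mathbb E(|S_I|-1)\le\tau$, then
$$q:=\Pr(\text{quiet on }I)\ge1-\tau,\qquad w:=\mathbb E\big[\,|S_I|\,;\text{ not quiet on }I\,\big]\le2\tau. \tag{1}$$

The following condition is well known for samples [15].

**Lemma 8.** *If $z$ minimizes $F$ among time series of length $|z|$, then $\mathbb E\sum_{i\in S_l}(X_i-z_l)=0$ for every column $l$.*

*Proof.* Keep the paths fixed and vary $z$. The expected cost is a quadratic function that dominates $F$ and agrees with it at $z$. Hence $z$ minimizes this function, and its gradient vanishes. ∎

In particular, if $X\in\mathcal B_n$, then all means and $L$-means have elements in $[-1,1]$.

An *alignment* of a sample of size $N$ consists of one warping path per time series, all with the same number of columns. Suppose that column $l$ receives $m_l\ge N$ elements, with sum $s_l$ and sum of squares $Q_l$. The total cost of the paths is minimized by the *centroid* $z_l=s_l/m_l$. The minimum is the *cost of the alignment*,
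$$\sum_l\big(Q_l-s_l^2/m_l\big). \tag{2}$$
The least cost of an alignment is $NF^*$. The centroid of an optimal alignment is a mean.

### A.2 Existence and Consistency

We write $r_u=(2u,u,0)$ for $u>0$. If all data end in $0$, then appending zeros to a mean gives another mean.

**Lemma 9.** *Let $z$ have non-negative elements, let $1\le p\le|z|-2$, and let $z_1,\dots,z_p\ge3u$. Then every optimal path between $r_u$ and $z$ matches a non-zero element to column $p+1$.*

*Proof.* Suppose not. Then all columns after $p$ receive only $0$, and $u$ is matched to a column $l\le p$. Consider instead the path that matches $2u$ to columns $1,\dots,p$, matches $u$ to column $p+1$, and matches $0$ to the rest.

The cost does not rise in any of the first $p$ columns, because $2u$ is the closest element there. In column $l$ it falls by at least $(z_l-u)^2-(z_l-2u)^2\ge3u^2$. In column $p+1$ it rises by at most $u^2$. This contradicts optimality. ∎

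**Lemma 10.** *Let $u_j\ge9Nu_{j+1}>0$ for $j<N$. Every mean of the sample $r_{u_1},\dots,r_{u_N}$ has elements in $[0,2u_1]$ and takes at least $N$ distinct positive values.*

*Proof.* Append two zeros to the mean and fix optimal paths. The *level* of a column is the least $j$ such that it receives a non-zero element of $r_{u_j}$, or $\infty$ if there is none. Levels are non-decreasing from left to right.

By Lemma 8, a column of level $j$ has a value in $[u_j/(3N),2u_j]$, and a column of level $\infty$ has value $0$. These ranges are pairwise disjoint. The first column has level $1$, and the last two have level $\infty$.

Let $2\le j\le N$, and let $p$ be the number of columns of level less than $j$. Their values are at least $u_{j-1}/(3N)\ge3u_j$. By Lemma 9, column $p+1$ has level $j$. Thus every level occurs. ∎

**Proof of Theorem 1.** *Part 1.* Let $|x|\le2\le|z|$. The first and last pair of any path between $x$ and $z$ give a path between $x$ and $(z_1,z_{|z|})$. Hence $F^*=F_2^*$ if $|X|\le2$, and this value is attained.

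Now suppose that $r_U$ has a mean. Append two zeros to obtain a mean $z$. By Lemma 8, the elements of $z$ are non-negative, $z_1>0$, and a column of value $0$ almost surely receives only zeros. Let $p+1$ be the first such column. With positive probability, $3U\le\min(z_1,\dots,z_p)$. On this event, column $p+1$ receives a non-zero element by Lemma 9. This is a contradiction.

*Part 2.* With probability $1/N$ let $X=(1)$. Otherwise let $X=r_u$, where $u$ is uniform on $\{(9N)^{-i}:i\in[N^2]\}$.

With probability $(1-1/N)^N\ge1/4$, the sample does not contain $(1)$. Given this, its amplitudes are distinct with probability at least $1-\binom N2/N^2\ge1/2$. In that case Lemma 10 shows that $z^*$ has at least $N$ elements, all in $[0,1/9]$. Hence
$$F(z^*)\ge\frac1N\cdot N\cdot\left(\frac89\right)^2>\frac34,\qquad F^*\le F((0))\le\frac1N+\frac{5}{81N^2}\le\frac14. \qquad∎$$

**Proof of Proposition 2.** Clipping elements to $[-1,1]$ increases no distance to the data, so it suffices to consider such elements. The function $g(c)=\mathbb E\min_i(X_i-c)^2$ is continuous and positive on $[-1,1]$. Hence $g\ge2a$ for some $a>0$.

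The empirical versions of $g$ are uniformly Lipschitz, so they converge uniformly to $g$ almost surely. Every column receives at least one element. Therefore $F(z)\ge a|z|$ for all $z$, and for large $N$ the same holds for the empirical Fréchet function $F_N$.

Both functions are at most $n$ at $z=(0)$. Both minimizations are thus confined to the compact set $\mathcal B_L$ with $L=\lceil n/a\rceil$, and a mean exists. On $\mathcal B_L$, the functions $F_N$ are uniformly Lipschitz and converge uniformly to $F$ almost surely. Limit points of their minimizers therefore minimize $F$. ∎

### A.3 Short Means

**Proof of Theorem 3.** *Part 1.* Put $\varepsilon=6n/L\le1$ and $\tau=\varepsilon/(2+\varepsilon)\ge\varepsilon/3$. Let $z$ be any time series. We group its columns into at most $L$ intervals and replace each interval by one column.

Let $\alpha_l=\mathbb E\min S_l$ and $\beta_l=\mathbb E\max S_l$. Then
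$$1=\alpha_1\le\beta_1\le\alpha_2\le\dots\le\beta_{|z|}\le n .$$
Divide $[1,n]$ into closed cells of length at most $\tau$, using $r\le(n-1)/\tau$ cut points. A column for which $(\alpha_l,\beta_l)$ contains a cut point is left unchanged. There are at most $r$ such columns. Every other column is assigned to the first cell containing $[\alpha_l,\beta_l]$.

The columns assigned to one cell form an interval $I$ with $\mathbb E(|S_I|-1)\le\tau$. The total number of groups is at most $2r+1\le6n/\varepsilon=L$.

Fix such an interval $I$, with $q$ and $w$ as in (1). If $X$ is quiet on $I$, let $Y$ be its element matched to $I$. Define
$$c=\mathbb E[Y\mid\text{quiet}],\qquad V=\mathbb E[(Y-c)^2;\text{quiet}],\qquad D=\max_{l\in I}|z_l-c| .$$
Let $A$ be the contribution of the non-quiet event to the expected cost in $I$. The column attaining $D$ shows that the expected cost in $I$ is at least $V+qD^2+A$.

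Replace $I$ by one column of value $c$ and match $S_I$ to it. Each element of $S_I$ was previously matched to a value within $D$ of $c$. By the Minkowski and Cauchy–Schwarz inequalities, the new expected cost is at most
$$V+\big(\sqrt A+D\sqrt w\big)^2\le V+(1+w/q)(A+qD^2).$$
By (1), we have $1+w/q\le(1+\tau)/(1-\tau)=1+\varepsilon$. Replacing all intervals gives $F_L^*\le(1+\varepsilon)F(z)$. Taking the infimum over $z$ proves the claim.

*Part 2.* Put $m=n-2N+1\ge n/2$ and choose $M>1$ with $(M-1)^2>2Nm$. The $t$-th time series is the concatenation $(M,w_1,M,w_2,\dots,M,w_N)$. Here $w_t=(1,-1,1,\dots)$ has length $m$, and $w_s=(0)$ for $s\ne t$. Aligning the separators $M$ and using $m$ columns for each segment costs $(N-1)m$.

Suppose that $F(z)\le(1+\varepsilon)F^*$. The optimal paths to $z$ form an alignment of cost at most $(N-\frac12)m$. No column contains both a separator and another element, since it would cost at least $(M-1)^2/2$. Hence all time series pass from one segment to the next at the same columns.

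In a column without separators, only one time series contributes non-zero elements. They alternate in sign, so $|s_l|\le1$. By (2), the cost is at least $Nm-|z|/N$. Therefore $|z|\ge Nm/2\ge n/(8\varepsilon)$. ∎

### A.4 Estimating Means and k-Means

The loss of a centroid of length $L$ can be of order $L$. The next lemma shows that large losses are rare under the distribution for which the centroid is optimal.

**Lemma 11.** *If $X\in\mathcal B_n$ and $z$ is an $L$-mean of $X$, then $\mathbb E\,\delta(X,z)^4\le(66n)^2$.*

*Proof.* For $l<|z|$ put $I_l=\{l,l+1\}$, $D_l=|S_{I_l}|-1$, and $\tau_l=\mathbb ED_l$. Summing over odd and even $l$ separately gives $\sum_lD_l\le2n$. Let $\varphi_l$ be the cost in column $l$ if $D_l=0$, and let $\varphi_l=0$ otherwise. Then $\varphi_l\le4$. We claim that
$$\mathbb E\varphi_l\le128\,\tau_l^2. \tag{3}$$

This is clear if $\tau_l\ge1/2$. Otherwise, apply (1) to $I_l$, and let $c$ be the conditional mean of the element matched to $I_l$ given that $X$ is quiet. Lemma 8 gives $q|z_l-c|\le2w$, and likewise for $z_{l+1}$. Hence $|z_l-z_{l+1}|\le16\tau_l$.

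Delete column $l$ and match $S_{I_l}$ to column $l+1$. A quiet time series saves $\varphi_l$. For any other time series, the cost rises by at most $4|z_l-z_{l+1}|$ per element of $S_{I_l}$. Since $z$ is an $L$-mean, we obtain $\mathbb E\varphi_l\le64\tau_lw$. This proves (3).

From (3) and $\varphi_l\le4$ we get $(\mathbb E\varphi_l^2)^{1/2}\le23\tau_l$. The last column and the columns with $D_l\ge1$ contain at most $n+2\sum_lD_l\le5n$ pairs. Hence $\delta(X,z)^2\le20n+\sum_l\varphi_l$. By Minkowski's inequality, its $L^2$-norm is at most $20n+46n$. ∎

Let $\mathcal Z_L$ be the set of $z\in\mathcal B_L$ such that $\delta(x^\circ,z)^2\le n$ for some $x^\circ\in\mathcal B_n$. The next proof partitions $z$ into pieces of small variance, an idea from coresets for segmentation [14].

**Lemma 12.** *For $0<\varepsilon\le1$, the functions $\delta(\cdot,z)$ with $z\in\mathcal Z_L$ have an $\varepsilon$-cover in the uniform norm on $\mathcal B_n$ of size at most $\exp(C_n\varepsilon^{-2}\log(2L/\varepsilon))$.*

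*Proof.* For an interval $I$ of columns, let $V(I)$ be the sum of squared deviations of the $z_l$, $l\in I$, from their average. Splitting an interval does not increase the sum of the values $V$. An optimal path to $x^\circ$ yields a partition into at most $n$ intervals with $\sum V\le n$.

Put $\zeta=\varepsilon/(2\sqrt{3n})$. Scan each interval from the left and close a piece as soon as its value $V$ exceeds $\zeta^2$. At most $n/\zeta^2$ pieces are closed. Split off the last column of each closed piece. We obtain at most $n+2n/\zeta^2$ intervals, each with $V\le\zeta^2$.

Let $\bar z$ replace every element of $z$ by the average of its interval. Put $W=\|z-\bar z\|^2\le n$.

Consider any path between $x\in\mathcal B_n$ and $z$. On an interval where $x$ is quiet, the cost for $z$ equals the cost for $\bar z$ plus $V$. Let $H$ be the total cost for $z$ on these intervals.

There are fewer than $n$ other intervals. Let $a^2$ and $\bar a^2$ be their total costs for $z$ and $\bar z$, and let $W'\le n\zeta^2$ be the sum of their values $V$. These intervals contain one pair per column and fewer than $n$ further pairs. Hence $|a-\bar a|^2\le W'+n\zeta^2$.

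The cost of the path for $z$ is $H+a^2$. Its cost for $\bar z$, increased by $W$, is $H+\bar a^2+W'$. The square roots of these numbers differ by at most $(|a-\bar a|^2+W')^{1/2}\le\varepsilon/2$. Minimizing over paths gives
$$\Big|\,\delta(x,z)-\sqrt{\delta(x,\bar z)^2+W}\,\Big|\le\varepsilon/2 .$$

Round the interval averages to multiples of $\varepsilon/(4\sqrt{L+n})$, and round $\sqrt W$ to a multiple of $\varepsilon/4$. This adds an error of at most $\varepsilon/2$. The resulting function is determined by $O(n^2/\varepsilon^2)$ endpoints and rounded values, which gives the stated count. ∎

**Proof of Theorem 4.** *Part 1.* The symbol $\lesssim$ hides constants depending on $n$ and $k$. By enlarging $C$ we may assume $L\ge6n$. Let $P$ and $P_N$ denote the true and the empirical expectation, and put $\bar P=P+P_N$. For a codebook $Z$ write $g_Z=\min_{z\in Z}\delta(\cdot,z)$. Let $\mathcal G$ be the class of all $g_Z$ with $Z\subseteq\mathcal Z_L$.

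*Step 1: Optimal codebooks.* For any distribution on $\mathcal B_n$, take an optimal codebook in $\mathcal B_L$ with the fewest centroids. It exists by compactness. Assign each time series to a nearest centroid, breaking ties in a fixed order.

Every cluster has positive probability, and every centroid is an $L$-mean of its conditional distribution. Its conditional risk is at most that of $(0)$, hence at most $n$. Thus it lies in $\mathcal Z_L$. Let $Z^\circ$ be such a codebook for $P$. Applying Lemma 11 to each cluster gives
$$g_{\hat Z},\,g_{Z^\circ}\in\mathcal G,\qquad P_N\,g_{\hat Z}^4\le(66n)^2,\qquad P\,g_{Z^\circ}^4\le(66n)^2. \tag{4}$$
Applying Theorem 3 to the clusters of an arbitrary codebook, and using $J^*\le n$, gives
$$J(Z^\circ)\le(1+6n/L)J^*\le J^*+6n^2/L. \tag{5}$$

*Step 2: Concentration.* We use a self-normalized inequality of a standard type (compare [8]). For a bounded function $h$ and $a,s>0$, with probability at least $1-2e^{-s}$,
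$$|(P-P_N)h|\le a\,\bar Ph^2+\frac{s}{aN}. \tag{6}$$
Indeed, $e^{u-u^2}\le1+u+u^2$ for all real $u$. Hence $Pe^{ah-a^2h^2}\le e^{aPh+a^2Ph^2}$. Independence and Markov's inequality, applied to $h$ and $-h$, give (6).

Let $M=\lceil\log_2N\rceil$. By Lemma 12, there are $2^{-m}$-covers $\mathcal G_m\subseteq\mathcal G$ with $\log|\mathcal G_m|\lesssim4^m\log N$ for $0\le m\le M$. Every $g\in\mathcal G$ satisfies $g^4\le b$, where $b=16(L+n)^2\lesssim N$.

Put $\lambda=\sqrt{\log N/N}$. We apply (6) with $a=1/(2b)$, $a=\lambda$, and $a=4^m\lambda$, respectively. At level $m$ we take $s$ to be a large multiple of $4^m\log N$. By a union bound, with probability at least $1-N^{-2}$,
$$|(P-P_N)g^4|\le\tfrac12\bar Pg^4+C'\log N\qquad(g\in\mathcal G_0), \tag{7}$$
$$|(P-P_N)g^2|\lesssim\lambda\,(\bar Pg^4+1)\qquad(g\in\mathcal G_0), \tag{8}$$
$$|(P-P_N)(g^2-\tilde g^2)|\lesssim\lambda\,\big(4^m\bar P(g^2-\tilde g^2)^2+1\big)\qquad(g\in\mathcal G_m,\ \tilde g\in\mathcal G_{m-1},\ m\in[M]). \tag{9}$$

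*Step 3: Chaining.* Assume (7)–(9). Let $g$ be either function in (4), and let $g_m\in\mathcal G_m$ be within $2^{-m}$ of $g$. Then $\min(Pg_0^4,P_Ng_0^4)\lesssim1$. Since
$$\bar Pg_0^4=2\min(Pg_0^4,P_Ng_0^4)+|(P-P_N)g_0^4|,$$
inequality (7) gives $\bar Pg_0^4\lesssim\log N$. It follows that $\bar Pg^2\lesssim\sqrt{\log N}$.

We decompose
$$g^2=g_0^2+\sum_{m=1}^M(g_m^2-g_{m-1}^2)+(g^2-g_M^2).$$
By (8), the first term contributes $\lesssim\lambda\log N$ to $|(P-P_N)g^2|$. We have $|g_m^2-g_{m-1}^2|\lesssim2^{-m}(g+1)$, so by (9) each summand contributes $\lesssim\lambda\sqrt{\log N}$. The last term is pointwise $\lesssim(g+1)/N$ in absolute value. Altogether,
$$|(P-P_N)g^2|\lesssim\log^2N/\sqrt N .$$
Combining this with $P_Ng_{\hat Z}^2\le P_Ng_{Z^\circ}^2$ and (5) proves the bound. Almost sure convergence follows from the Borel–Cantelli lemma.

*Part 2.* Let $X=(1,-1)$ with probability $p$. Let $X=(1)$ and $X=(-1)$ with probability $(1-p)/2$ each.

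The best centroid of length one is $(0)$, with risk $1+p$. The best centroid of length two is $(p,-p)$, with risk $2(1-p)(1+p)$. Longer centroids are no better than those of length two, as in the proof of Theorem 1. The two risks differ by $(1+p)(1-2p)$.

Take $p=\frac12\pm t$ with $t=1/(8\sqrt N)$. A wrong choice between length one and greater length causes excess risk at least $2t$. The Kullback–Leibler divergence between the two sample distributions is at most $16Nt^2=1/4$. By Pinsker's inequality, their total variation distance is below $1/2$. Hence every estimator chooses wrongly with probability at least $1/4$ under one of them. ∎

### A.5 Hardness for Length Nine

By [10], a sample of $N$ time series of length at most nine has a mean of length at most $9N$. In this section all alignments have at most $9N$ columns. Such an alignment is a certificate whose cost is given by (2), so the problem is in NP.

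We reduce from the following NP-complete problem [6]: given a cubic graph and an integer $\kappa$, can the graph be made bipartite by deleting at most $\kappa$ vertices?

Let the graph have vertex set $[K]$ and edge set $E$. Put $N=K+1+|E|\ge11$ and $\rho=N^{-c}$ for a large absolute integer $c$. We write $O^*(\rho)$ for a quantity of absolute value at most $N^{c'}\rho$, where $c'$ is an absolute constant independent of $c$. We choose $c$ so that $\rho$ and all terms $O^*(\rho)$ below are smaller than $N^{-3}$ in absolute value.

**The chain.** For $0\le j\le K$ define
$$\lambda_j=\rho^{2j},\qquad\gamma_j=\rho^{2j-1},\qquad\Gamma_j=\sum_{t=j+1}^K\gamma_t,\qquad\sigma_j=\frac{j}{100K},$$
and put $\theta=\rho\lambda_K$. Let $v^j\in\mathbb Q^7$ have last entry $6$, and let its first six partial sums be
$$5,\quad\sigma_j,\quad5+\sigma_j^2,\quad\sigma_j^3,\quad5+\sigma_j^4,\quad-\theta/\lambda_j. \tag{10}$$
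Every interval sum of $v=v^j$ is within $0.02$ of the corresponding sum of $(5,-5,5,-5,5,-5,6)$. This gives two properties:

- **(V1)** All entries satisfy $4.9\le|v_i|\le6.1$, and every non-empty suffix has sum at least $0.9$.
- **(V2)** Every interval $S\subseteq[7]$ with $|S|\ge2$ satisfies $(\sum_{S}v_i)^2\le37$ and $\sum_Sv_i^2\ge48$.

The *chain* consists of the time series
$$x^j=\big(\gamma_j,\ \lambda_jv^j_1-\Gamma_j,\ \dots,\ \lambda_jv^j_7-\Gamma_j,\ 0\big),\qquad0\le j\le K.$$
We call their three parts *head*, *body*, and *tail*. The head of $x^0$ is omitted. The *base sample* consists of the chain and, for each edge, a time series of eight zeros.

An alignment of the base sample is *standard* if it satisfies three conditions:

1. It begins with blocks $0,\dots,K$ of seven columns each. Every time series contributes exactly one element to each of these columns.
2. In block $j$, the time series $x^j$ contributes its seven body elements in order. Each $x^t$ with $t>j$ contributes its head, and each $x^t$ with $t<j$ its tail.
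3. All remaining columns contain only zeros.

Standard alignments exist and all have the same cost $A_0$. Their centroid is
$$\tfrac1N\big(\lambda_0v^0,\ \dots,\ \lambda_Kv^K,\ 0,\dots,0\big). \tag{11}$$

**Lemma 13.** *The optimal alignments of the base sample are exactly the standard ones.*

*Proof.* Fix an optimal alignment with centroid $z$. We prove the following statement by induction on $j$: the first $7j$ columns are as in a standard alignment, and $x^0,\dots,x^{j-1}$ contribute only tails to the later columns. The case $j=0$ is empty, and the case $j=K+1$ proves the lemma.

Assume the statement for some $j\le K$, and write $\lambda=\lambda_j$ and $v=v^j$. Let $\Phi$ be the cost of the later columns. Comparison with a standard alignment gives
$$\Phi/\lambda^2\le(1-1/N)\|v\|^2+O^*(\rho). \tag{12}$$

*The body of $x^j$.* No later column contains the head $\gamma_j=\lambda/\rho$. Such a column would also contain a zero and cost at least $\gamma_j^2/2$, contradicting (12). Hence, apart from the body of $x^j$, all elements in later columns have absolute value at most $\rho\lambda$.

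Let $T_l\subseteq[7]$ be the set of body indices of $x^j$ in column $l$. These sets cover $[7]$, and (2) gives
$$\Phi/\lambda^2=\sum_{l>7j}\Big[\sum_{i\in T_l}v_i^2-\frac1{m_l}\Big(\sum_{i\in T_l}v_i\Big)^2\Big]+O^*(\rho).$$
By (V2) and $m_l\ge N$, each bracket is at least $(1-1/N)\sum_{T_l}v_i^2$. By (V1) and (V2), the sum of the brackets exceeds $(1-1/N)\|v\|^2$ by at least $N^{-2}$ in each of the following cases:

- some $T_l$ has at least two elements;
- some index occurs in two sets $T_l$;
- some $T_l$ is non-empty and $m_l>N$.

Inequality (12) excludes all three cases. Thus the body occupies the next seven columns, which we call block $j$. Every time series contributes exactly one element to each of them, and afterwards $x^j$ contributes only its tail.

Consequently, $z$ has values $\lambda(v_i/N+O^*(\rho))$ in block $j$ and values $\lambda\,O^*(\rho)$ after it. By (V1), every column $p$ of block $j$ satisfies
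$$\sum_{l\ge p}z_l\ge\frac{\lambda}{2N}. \tag{13}$$

*The heads of later time series.* Let $t>j$. Suppose that the first column $p$ containing a non-head element of $x^t$ lies in block $j$. From column $p$ on, $x^t$ contributes only elements of absolute value at most $7\lambda_t=7\rho\gamma_t$. Its cost in these columns is therefore at least
$$\sum_{l\ge p}z_l^2-14\rho\gamma_t\sum_{l\ge p}|z_l|=\sum_{l\ge p}z_l^2+\gamma_t\lambda\,O^*(\rho).$$

Append a zero to $z$, which costs the other time series nothing. Match the head of $x^t$ to all old columns, and match its remaining elements to the new column. Since $\gamma_t\le\rho\lambda$, its cost from column $p$ on becomes
$$\sum_{l\ge p}z_l^2-2\gamma_t\sum_{l\ge p}z_l+\gamma_t\lambda\,O^*(\rho).$$
By (13), this is strictly smaller. The cost before column $p$ is unchanged, so $z$ is not a mean. This contradiction shows that $x^t$ contributes its head throughout block $j$, and completes the induction. ∎

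**The edges.** For an edge $e=\{a,b\}$ write
$$\pi_e(\sigma)=(\sigma-\sigma_a)^2(\sigma-\sigma_b)^2=p_0+p_1\sigma+\dots+p_4\sigma^4 .$$
This is the classical polynomial that singles out two points of the moment curve. Define $y=y^e\in\mathbb Q^6$ by
$$y_6=-1,\qquad y_i-y_{i+1}=-\rho\,p_{i-1}\quad(2\le i\le5),\qquad y_1-y_2=-\rho\,(p_0/5-p_2-p_4).$$
All five differences are non-zero, and $y_i=-1+O^*(\rho)$. Summation by parts with (10) gives
$$\lambda_j\sum_{i=1}^6y_iv_i^j=\theta-\rho\lambda_j\pi_e(\sigma_j). \tag{14}$$

We call $(0,y^e,0)$ the *probe* of $e$. The *final sample* consists of the chain and all probes, each probe multiplied by a number $\eta>0$ chosen below. All these time series are irreducible and have length at most nine.

The final sample and the base sample have the same alignments. Fix one, and let $z$ be its centroid for the base sample. Let $s'_l$ and $Q'_l$ be the sum and the sum of squares of the unscaled probe elements in column $l$. By (2), the cost for the final sample is $A+\eta B+\eta^2C$. Here $A$ is the cost for the base sample, and
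$$B=-2\sum_lz_ls'_l,\qquad C=\sum_l\big(Q'_l-(s'_l)^2/m_l\big).$$

**Lemma 14.** *Among standard alignments, the minimum of $B$ is $B_0=-2|E|\theta/N$. It is attained exactly when each $y^e$ occupies the first six columns of the block of an endpoint of $e$.*

*Proof.* The paths of the probes can be chosen independently, subject to contributing one element to each block column. We call the contribution of a probe to $\sum_lz_ls'_l$ its *score*, where $z$ is given by (11). If $y^e$ meets no block, the score is zero. Otherwise, let $j$ be the first block it meets. There are two cases.

1. The last column of block $j$ contains an element of $y^e$. Then elements of $y^e$ fill a suffix of this block. By (V1), the score is at most $-\lambda_j(0.9+O^*(\rho))/N<0$.
2. The last column of block $j$ contains the final zero of the probe. Then the six elements of $y^e$ occupy the other six columns. By (14), the score is $(\theta-\rho\lambda_j\pi_e(\sigma_j))/N$.

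Hence the score is at most $\theta/N$, with equality exactly in the second case with $j\in e$. Both endpoints are available, because block $0$ can receive the leading zero. ∎

**Proof of Theorem 5.** Let $D$ be the least common denominator of the elements of the chain and the probes, and put $\Delta=D^2(9N)!$. Since $m_l\le9N$, both $A$ and $B$ are integer multiples of $1/\Delta$ for every alignment. Moreover, $|B|,|C|\le M$ for $M=10^4N^2$.

Set $\eta=1/(5M\Delta)$. All numbers have polynomially many bits. With this choice, an alignment is optimal for the final sample exactly when it minimizes $(A,B,C)$ lexicographically.

By Lemmas 13 and 14, a minimizer of $(A,B)$ directs each edge to one of its endpoints, and every orientation arises in this way. Let $d_j$ be the in-degree of vertex $j$, and put $Y=\sum_e\|y^e\|^2$. Then
$$C=Y-\frac1N\sum_{j=1}^K\Big\|\sum_{e\to j}y^e\Big\|^2=Y-\frac6N\sum_{j=1}^Kd_j^2+O^*(\rho).$$
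Let $b$ be the number of vertices that are neither sources nor sinks. We have $d^2=3d$ for $d\in\{0,3\}$, and $d^2=3d-2$ for $d\in\{1,2\}$. Therefore
$$C=Y+\frac{12b-18|E|}{N}+O^*(\rho).$$

The minimum of $b$ over all orientations is the least number of vertices whose deletion leaves a bipartite graph. Indeed, the sources and the sinks form two disjoint independent sets. Conversely, any two disjoint independent sets can be made to consist of sources and sinks, respectively.

It follows that deleting $\kappa$ vertices suffices if and only if the final sample satisfies
$$NF^*\le A_0+\eta B_0+\eta^2\Big(Y+\frac{12\kappa+6-18|E|}{N}\Big).$$
The right-hand side is computable in polynomial time. ∎

### A.6 The Approximation Scheme

**Proof of Corollary 6.** Let the sample be $x^1,\dots,x^N$. Put $L=\lceil6n/\varepsilon\rceil$, let $z$ be an $L$-mean, and write $R^2=F(z)$. By Theorem 3, we have $R^2\le(1+\varepsilon)F^*$. Some $x^t$ satisfies $\delta(x^t,z)\le R$.

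The discrete Fréchet distance is at most $\delta$ and satisfies the triangle inequality. Paths between sample members have fewer than $2n$ pairs. Hence
$$\delta(x^s,x^t)\le\sqrt{2n}\,\big(\delta(x^s,z)+R\big)$$
for all $s$ (compare [4, Lemma 17]). It follows that $R^2\le\min_sF(x^s)\le8nR^2$. If this minimum is zero, we are done. Otherwise we use it to compute a rational $r>0$ with $R^2\le r^2\le32nR^2$.

Choose an integer $G=O(n/\varepsilon)$ with $G^2\ge32n(L+n)/\varepsilon$, and put $h=r/G$. Every element of $z$ is within $R$ of an element of $x^t$. It is therefore within $h$ of the set
$$\mathcal A_t=\{x^t_i+ah:\ i\in[\,|x^t|\,],\ a\in\mathbb Z,\ |a|\le G\}.$$
Round $z$ to a time series $z'$ over $\mathcal A_t$ and keep the paths fixed. By Lemma 8, the linear terms in the change of cost vanish. Hence
$$F(z')\le F(z)+(L+n)h^2\le(1+\varepsilon)^2F^* .$$

The algorithm evaluates all time series of length at most $L$ over $\mathcal A_t$, for every $t\in[N]$, and returns the best. There are $N(2n/\varepsilon)^{O(n/\varepsilon)}$ candidates. Running it with $\varepsilon/3$ in place of $\varepsilon$ proves the claim. ∎
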